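# Attending to $k$-hop Neighbors without Relative Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2023) test graph attention mechanisms by asking one head to spread its weight evenly over the nodes reachable by a walk of length $k$. Their Transformer GRIT, which reads random walk probabilities for every pair of nodes, passes the test. Dot-product heads that read node-level encodings do poorly. We ask how wide a dot-product head must be when its node-level encoding is the best possible. On planar graphs, the answer is governed by parity. If $q$ faces have odd length, then dimension $(q+1)k^{O(1)}$ gives arbitrary accuracy, whatever the size and degrees of the graph. The factor $q$ is necessary: an $n$-node tree of odd rings with maximum degree 3 can require dimension $\Omega(n/\log n)$ at $k=O(\log n)$. The upper bound rests on a new theorem in graph theory, that the $k$-th power of a planar graph has Ferrers dimension and boxicity polynomial in $k$. The previous bound depends on the degrees and can be exponential in $k$.

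## 1 Introduction

A Graph Transformer without message passing sees its graph through positional encodings. An *absolute* encoding stores a vector for each node, and attention scores are dot products of queries and keys computed from these vectors. A *relative* encoding stores a vector for each pair of nodes. GRIT (Ma et al., 2023) uses relative random walk probabilities (RRWP), and pays for them with $n^2$ pair representations.

Part of the evidence for this choice is a synthetic experiment on molecular graphs (their Section 4.3). A single head is trained to reproduce the row-normalized support of $\mathbf A^k$, where $\mathbf A$ is the adjacency matrix. GRIT fits this target closely, while heads fed with return probabilities or Laplacian eigenvectors do not.

However, the experiment tries only a few absolute encodings, so it cannot tell a poor encoding from a limitation of dot products. Its target also has an easily missed feature. It records walks of length *exactly* $k$, and therefore depends on parity as well as distance.

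In this work, we allow every absolute encoding and study the head dimension that the target requires. We prove three results.

(a) On every planar graph, a head of dimension polynomial in $k$ can attend evenly to the nodes within distance $k$.

(b) For the exact-length target, dimension $(g+q+1)k^{O(1)}$ suffices on a graph embedded with Euler genus $g$ and $q$ odd faces.

(c) Linear dependence on both $g$ and $q$ is necessary. In particular, odd rings alone force dimension exponential in $k$ on molecule-like graphs, where a GRIT head needs two channels.

The upper bounds do not depend on the number of nodes, the degrees, or the accuracy.

## 2 Related Work

**Absolute and Relative Encodings.** Black et al. (2024) convert between the two kinds of encoding while preserving the power to distinguish graphs. We measure the width of one head instead. Sanford et al. (2023) use cyclic polytopes to attend evenly to any set of $s$ tokens in dimension $O(s)$. For $k$-hop neighborhoods, $s$ can be exponential in $k$ at degree 3, and it is unbounded in general. Our rank argument is a form of the softmax bottleneck (Yang et al., 2018).

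**Dimension of Graph Powers.** The power $G^k$ joins nodes at distance at most $k$. Its *boxicity* is the least $d$ for which it is the intersection graph of axis-parallel boxes in $\mathbb R^d$. For trees this is at most $k+1$ (Chandran et al., 2009). For planar graphs, Hickingbotham and Wood (2021) prove
$$\operatorname{box}(G^k)\le 18\big(\Delta(G^{\lfloor k/2\rfloor})+1\big)(2k+1)+3,$$
where $\Delta$ is the maximum degree. We know of no earlier bound that is subexponential in $k$, even for planar graphs of bounded degree.

Our framework comes from order theory, namely alternating cycles (Trotter and Moore, 1977) and Ferrers dimension (Cogis, 1982). The strategy of ordering pairs around a tree and bounding paths in an auxiliary digraph follows the work of Kozik et al. (2024) on posets with planar cover graphs.

**Obstructions in Planar Graphs.** A *comatching* in a relation is a list of pairs $(u_i,v_i)$ in which $u_i$ is related to $v_j$ exactly when $i\ne j$. A *half graph* has $i<j$ in place of $i\neq j$. Sokołowski (2021) shows that planar distance relations contain exponentially large half graphs. We borrow his use of shortest-path trees and distance profiles.

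Kluk et al. (2026) prove that comatchings in planar metrics nevertheless have polynomial size. Comatching size is a lower bound on Ferrers dimension, as clique number is on chromatic number. Theorem 3.2 bounds the dimension itself, so for unweighted graphs it implies a polynomial comatching bound. Their theorem also covers weighted graphs, which ours does not.

For walks of exact odd length $k$, Naserasr et al. (2015) construct planar comatchings of size $2^{k+1}$. Our lower-bound construction grows more slowly, but it is outerplanar, has degree 3, and uses one odd face per pair.

## 3 Methodology and Theory

In this section, we define the attention dimension, reduce it to a coloring problem, and state the bounds. Graphs are finite, simple and connected, with $n\ge2$ nodes, unless stated otherwise. Throughout, $k\ge1$ and all implied constants are absolute.

### 3.1 Attention Dimension

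Let $R\subseteq V\times V$ be a relation with no empty row. Its *target* is the matrix whose row $u$ is uniform on $\{v:(u,v)\in R\}$. A *head of dimension $d$* assigns arbitrary queries $\mathbf x_u\in\mathbb R^d$ and keys $\mathbf z_v\in\mathbb R^d$, and outputs
$$\mathbf B_{uv}=\operatorname{Softmax}_{v\in V}\langle\mathbf x_u,\mathbf z_v\rangle .$$
The *attention dimension* $\operatorname{adim}(R)$ is the least $d$ for which these outputs come arbitrarily close to the target. We study
$$R_k=\{(u,v):(\mathbf A^k)_{uv}>0\},\qquad R_{\le k}=\{(u,v):\operatorname{dist}(u,v)\le k\}.$$
The target of $R_k$ is that of Ma et al. Adding self-loops turns it into the target of $R_{\le k}$.

For comparison, GRIT reads the $k$-step walk probability $p$ of each pair. Either $p=0$ or $p\ge n^{-k}$, so $\operatorname{ReLU}(n^kp)-\operatorname{ReLU}(n^kp-1)$ is the indicator of $R_k$. A large multiple of this indicator serves as the logit. This thresholding, which Ma et al. use to prove their Proposition 3.1, takes two channels on every graph.

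### 3.2 Encodings from Acyclic Sets

Call the pairs in $R$ *near* and the other ordered pairs *far*. Define a digraph on the far pairs by
$$(u,v)\to(u',v')\quad\text{if }(u,v')\text{ is near}.$$
It has no loops. A set of far pairs is *acyclic* if it contains no directed cycle. The *Ferrers dimension* $\operatorname{fd}(R)$ is the least number of acyclic sets that partition the far pairs.

**Proposition 3.1.** *We have $\operatorname{adim}(R)\le\operatorname{fd}(R)$ and $\operatorname{box}(G^k)\le\operatorname{fd}(R_{\le k})$.*

See Appendix A.1 for the proof. Each acyclic set supplies one coordinate, which suppresses the pairs in that set and has almost no effect on near pairs.

#### 3.2.1 Theory: Planar Distances Have Polynomial Dimension

**Theorem 3.2.** *Every planar graph satisfies $\operatorname{fd}(R_{\le k})=O(k^{16})$. Consequently, $\operatorname{adim}(R_{\le k})=O(k^{16})$ and $\operatorname{box}(G^k)=O(k^{16})$.*

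We prove this in Appendix A.3. We order the ends of far pairs around a breadth-first tree, and single out the arcs that move both ends forward. These arcs form a partial order whose antichains are acyclic. The main step shows that its chains have polynomial length. This needs care, because planar graphs do contain exponentially large half graphs. A count of crossings modulo 2 shows that such a configuration cannot run in the forward direction.

### 3.3 Accounting for Parity

Embeddings are cellular, and a face is *odd* if its boundary walk has odd length. Plane graphs have Euler genus $g=0$.

**Theorem 3.3.** *If $G$ is embedded in a surface of Euler genus $g$ with $q$ odd faces, then*
$$\operatorname{adim}(R_k)\le \operatorname{fd}(R_k)=O\big((g+q+1)\,k^{23}\big).$$
*If $G$ is planar and bipartite, the bound is $O(k^{16})$.*

The proof, in Appendix A.4, cuts the surface open along $O(g+q)$ shortest paths, leaving a planar bipartite graph.

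#### 3.3.1 Theory: Odd Rings Force Wide Heads

A *cactus* is a connected graph in which each edge lies on at most one cycle. We call its cycles *rings*.

**Theorem 3.4.** *Let $t\ge1$, $N=2^t$ and $k\ge4t$.*

*(a) There is a plane cactus of maximum degree 3, with $N$ odd faces and $n\le(k+1)N$ nodes, such that $\operatorname{adim}(R_k)\ge N-1$. On it, every head of dimension $d$ has $\ell_1$ error greater than $1/(4n)$ in at least $N-d-1$ rows.*

*(b) There is a bipartite graph of maximum degree 3 and Euler genus less than $2N$ such that $\operatorname{adim}(R_k)\ge N-1$.*

*(c) The cycle of length $2k+4$ has $\operatorname{adim}(R_k)\ge k+1$.*

Appendix A.5 contains the proof. Taking $k=4t$ in (a) gives dimension at least $2^{k/4}-1=\Omega(n/\log n)$, whereas dimension $n$ suffices for any target. Adding self-loops to the same graph lowers the requirement to $(\log n)^{O(1)}$, by Theorem 3.2. With $k=4t$, parts (a) and (b) also show that neither $q$ nor $g$ can be replaced by a smaller power in Theorem 3.3. Part (c) shows that growth in $k$ is unavoidable even when $g=q=0$.

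## 4 Conclusion

We have determined, up to a polynomial factor in $k$, how the worst-case head dimension for the $k$-hop test grows with the number of odd faces and the genus. Narrow dot-product heads exist on all bipartite planar graphs. With many odd rings, RRWP gives an exponential saving in head width over every absolute encoding.

The results have limitations. Our encodings are chosen for each graph, are not permutation equivariant, and have entries of exponential magnitude. The lower bounds allow all of these freedoms, but they concern one head and row errors of order $1/n$. We ran no experiments, and asymptotic bounds do not explain the errors measured by Ma et al. at $k\le3$. The correct exponent of $k$ for bipartite planar graphs, between 1 and 16, remains open.

## A Proofs of Theoretical Results

### A.1 Acyclic Sets

*Proof of Proposition 3.1.* Let $\mathcal C_1,\dots,\mathcal C_d$ be acyclic sets that partition the far pairs. For each $c$, form a digraph on a left and a right copy of $V$. It has an arc $u_{\rm L}\to v_{\rm R}$ for each near pair $(u,v)$, and an arc $v_{\rm R}\to u_{\rm L}$ for each $(u,v)\in\mathcal C_c$. A directed cycle here would give one in $\mathcal C_c$, so there is a topological order.

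Let $\lambda_c(u)$ and $\mu_c(v)$ be the positions of $u_{\rm L}$ and $v_{\rm R}$ in this order. Then $\lambda_c(u)<\mu_c(v)$ on near pairs, and $\lambda_c(u)>\mu_c(v)$ on $\mathcal C_c$. For $\tau>1$, set
$$\mathbf x_u=\big(-\tau^{\lambda_c(u)}\big)_{c\le d},\qquad \mathbf z_v=\big(\tau^{-\mu_c(v)}\big)_{c\le d}.$$
Near pairs have logits in $[-d/\tau,0]$, and far pairs have logits at most $-\tau$. The output therefore tends to the target as $\tau\to\infty$.

Since $R_{\le k}$ is reflexive and symmetric, the boxes $\prod_c[\lambda_c(u),\mu_c(u)]$ for this relation are nonempty and intersect exactly for near pairs. ∎

### A.2 Tools

Fix a root $r$ and a breadth-first spanning tree $T$. The *depth* of $w$ is $\operatorname{dist}(r,w)$, and the *root path* $T_w$ is the tree path from $r$ to $w$. Two walks or node sets *meet* if they share a node, and otherwise they *avoid* each other. The *profile* of $u$ on a node set $X$ is the vector $(\min\{\operatorname{dist}(u,x),k+1\})_{x\in X}$.

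We use three published results.

**Fact 1** (Joret and Rambaud, 2023, Theorem 2). In a planar graph, connected or not, the number of distinct profiles on $X$ is $O(k^4(|X|+1))$.

**Fact 2** (Thorup, 2004, Lemma 2.3). Given a planar graph with a rooted spanning tree and nonnegative node weights, one can delete three root paths so that each remaining component has at most half of the total weight.

**Fact 3** (tree–cotree decomposition; Eppstein, 2003). Given a graph embedded with Euler genus $g$ and a spanning tree, there are $g$ further edges such that removing them and the tree from the surface leaves an open disc.

Fact 2 can be iterated: for $s\ge1$, at most $6s$ root paths suffice to leave only components with at most $1/s$ of the weight. While some component is heavier, apply Fact 2 to the whole graph with the weights outside that component set to zero. The treated components whose share of the weight lies in $(2^j/s,2^{j+1}/s]$ are pairwise disjoint, so there are fewer than $s/2^j$ of them. Summing over $j\ge0$ gives fewer than $2s$ applications.

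Let $\mathcal F_{a,b}$ be the set of far pairs $(u,v)$ with $u$ at depth $a$ and $v$ at depth $b$.

**Lemma A.1 (Layering).** *Let $R\subseteq R_{\le k}$. If every $\mathcal F_{a,b}$ can be partitioned into $c$ acyclic sets, then $\operatorname{fd}(R)\le2+(2k+1)^2c$.*

*Proof.* An arc from $\mathcal F_{a,b}$ to $\mathcal F_{a',b'}$ forces $|a-b'|\le k$. If $a-b>k$, then $b'>b$, so the pairs with $a-b>k$ form one acyclic set. Likewise, the pairs with $b-a>k$ form another.

Color each remaining pair by $a-b$, by $b\bmod(2k+1)$, and by the index of its part in $\mathcal F_{a,b}$. An arc within a color has $|b-b'|\le2k$, hence $b=b'$ and $a=a'$. So each color is acyclic. ∎

When $a$ and $b$ are fixed, $W$ denotes the set of nodes with depth in $[a-k,a+k]$. It contains every walk of length at most $k$ that starts at depth $a$. Each root path has at most $2k+1$ nodes in $W$.

**Lemma A.2 (Rerouting).** *Suppose $\operatorname{dist}(z,u)=\operatorname{dist}(z,u')$. If a $u$–$v$ path of length at most $k$ meets a shortest $z$–$u'$ path, then $\operatorname{dist}(u',v)\le k$.*

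*Proof.* A common node $x$ satisfies $\operatorname{dist}(u',x)=\operatorname{dist}(z,u)-\operatorname{dist}(z,x)\le\operatorname{dist}(u,x)$. ∎

### A.3 Planar Distances

Let $G$ be a plane graph and $R=R_{\le k}$. Fix $a$ and $b$.

**Terminals and spokes.** Thicken the nodes of $G$ into discs and its edges into thin bands. A curve *follows* a walk if it stays in the discs and bands of that walk. Curves that follow walks avoiding each other are disjoint.

Give each pair $(u,v)\in\mathcal F_{a,b}$ two points of its own, one in the disc of $u$ and one in the disc of $v$. Put one extra point in the disc of every node. We call these distinct points *terminals*, and denote a terminal by the same letter as its node.

Fix a further point $o$ in the root disc. Join $o$ to each terminal $t$ by a simple curve $s_t$ following $T_t$, so that these *spokes* intersect only at $o$. This is possible because $T$ is a tree: the spokes run side by side along bands and fan out inside discs. Cut their cyclic order at $o$ to obtain a linear order $<$ on the terminals. Two disjoint pairs of terminals *interleave* if they alternate in this order.

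All other curves are drawn in general position, avoiding $o$. Write $\gamma\cdot\delta$ for the number of crossings modulo 2. Two closed curves in the plane cross an even number of times.

Let $t_1,\dots,t_4$ be distinct terminals, let $\gamma$ join $t_1$ to $t_2$, and let $\delta$ join $t_3$ to $t_4$. Close both curves with spokes. The closed curves cross at $o$ if the pairs interleave, and otherwise only touch there. Hence, modulo 2,
$$\gamma\cdot\delta+\gamma\cdot(s_{t_3}+s_{t_4})+\delta\cdot(s_{t_1}+s_{t_2})=\mathbf 1\big[\{t_1,t_2\},\{t_3,t_4\}\text{ interleave}\big].\tag{1}$$

**Lemma A.3 (Exchange).** *Let $u,u'$ at depth $a$ and $v,v'$ at depth $b$ be distinct terminals. If $(u,v)$ and $(u',v')$ are near and interleave, then $(u,v')$ or $(u',v)$ is near.*

*Proof.* Let $P$ and $P'$ be shortest paths for the two pairs. By (1), either $P$ meets $P'$, or $P$ meets $T_{u'}\cup T_{v'}$, or $P'$ meets $T_u\cup T_v$. In the first case, swapping tails gives $\operatorname{dist}(u,v')+\operatorname{dist}(u',v)\le2k$. In the other cases, apply Lemma A.2 with $z=r$ to the appropriate end of the path. ∎

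Let $\mathcal F^+$ consist of the pairs $(u,v)\in\mathcal F_{a,b}$ with $u<v$. On $\mathcal F^+$, define
$$(u,v)\prec(u',v')\quad\text{if}\quad u<u',\quad v<v',\quad\text{and }(u,v')\text{ is near}.$$

**Lemma A.4.** *The relation $\prec$ is a strict partial order, and its antichains are acyclic.*

*Proof.* If $(u,v)\prec(u',v')\prec(u'',v'')$, then $u<u'<v'<v''$. So the near pairs $(u,v')$ and $(u',v'')$ interleave. Since $(u',v')$ is far, Lemma A.3 shows that $(u,v'')$ is near. This proves transitivity.

Suppose an antichain contains a directed cycle. Take a shortest one, $(u_1,v_1)\to\dots\to(u_m,v_m)\to(u_1,v_1)$, with $m\ge 2$ and indices modulo $m$. By minimality, $(u_i,v_j)$ is near only when $j=i+1$. By Lemma A.3, no two of the pairs $\{u_i,v_{i+1}\}$ interleave.

The least of the $2m$ terminals is some $u_i$, say $u_1$. The interval $[u_1,v_2]$ contains both ends or neither end of each pair $\{u_i,v_{i+1}\}$. It therefore contains equally many $u$'s and $v$'s. Whenever it contains $v_i$ it also contains $u_i$, since $u_1\le u_i<v_i$. By the count, the converse holds too, so the interval contains $v_1$. Thus $u_1<u_2$ and $v_1<v_2$, which gives $(u_1,v_1)\prec(u_2,v_2)$, a contradiction. ∎

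**Lemma A.5.** *Every chain of $\prec$ has $O(k^{14})$ elements.*

*Proof.* Let $(u_1,v_1)\prec\dots\prec(u_m,v_m)$. For $i<j$, fix a shortest $u_i$–$v_j$ path $P_{ij}$. It has length at most $k$ and lies in $W$.

*Step 1: small sets disconnect few pairs.* Let $Y$ be a node set. We claim:
$$\text{if }i<j\text{ and }u_i,u_j\text{ have the same profile on }Y\cap W,\text{ then }P_{ij}\text{ avoids }Y.\tag{2}$$
Indeed, a common node would be equally distant from $u_i$ and $u_j$, making $(u_j,v_j)$ near.

Say that $Y$ *splits* $j$ if no path in $G-Y$ joins $u_j$ to $v_j$. If $i<j<l$ and $u_i,u_j,u_l$ share a profile, then $P_{jl}\cup P_{il}\cup P_{ij}$ joins $u_j$ to $v_j$ and avoids $Y$. So $Y$ splits at most two indices per profile. By Fact 1, a union of $O(1)$ root paths and $O(1)$ paths of length at most $k$ splits $O(k^5)$ indices.

*Step 2: if $i<j$ and $u_j<v_i$, then $j-i=O(k^5)$.* In this situation, the $L=j-i+1$ pairs indexed by $[i,j]$ interleave pairwise. By Fact 2, there is a union $Y$ of three root paths such that each component of $G-Y$ contains $u_l$ for at most $L/2$ indices $l\in[i,j]$.

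The root path of a node in a component $C$ of $G-Y$ lies in $C\cup Y$. If two unsplit pairs lay in different components, joining each pair inside its component would therefore make the left side of (1) vanish. This is impossible, since the pairs interleave. So all unsplit pairs lie in one component, and Step 1 gives $L\le L/2+O(k^5)$.

*Step 3: finding two centers.* By the iterated Fact 2, there is a union $S$ of $O(k)$ root paths such that each component of $G-S$ contains $u_i$ for at most $m/(2k+4)$ indices $i$. Put $X=S\cap W$, so $|X|=O(k^2)$. Let $\alpha_i$ and $\beta_i$ be the distances from $u_i$ and $v_i$ to $X$, capped at $k+1$. Call $i$ *good* if $\alpha_i+\beta_i\le k$, and *bad* otherwise.

If $i<j$ are bad and $\alpha_i=\alpha_j$, then $P_{ij}$ avoids $S$. Otherwise it would meet $X$, giving $\alpha_j+\beta_j=\alpha_i+\beta_j\le k$. So among the bad indices with a given value of $\alpha_i$, all the $u_i$ except possibly the last lie in one component of $G-S$. There are $k+2$ values, hence at most $m/2+k+2$ bad indices. We may assume that good indices exist.

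Classify the good indices by the profile of $u_i$ on $X$, a node of $X$ nearest to $v_i$, and the value $\beta_i$. There are $O(k^6\cdot k^2\cdot k)$ classes, so the largest class $I$ satisfies
$$m=O(k^9|I|).\tag{3}$$
By construction, there are nodes $y,y'\in X$ and integers $\alpha,\beta$ with $\alpha+\beta\le k$ such that
$$\operatorname{dist}(y,u_i)=\alpha,\qquad\operatorname{dist}(y',v_i)=\beta\qquad(i\in I).$$
For $i\in I$, fix shortest paths $E_i$ from $y$ to $u_i$ and $F_i$ from $y'$ to $v_i$. They have two properties.

**(A)** *For $i<j$ in $I$, the path $P_{ij}$ avoids $T_y$, $T_{y'}$, $T_{u_j}$, $E_j$, $T_{v_i}$ and $F_i$.*

The first two lie in $S$, so (2) applies. By Lemma A.2, meeting $T_{u_j}$ or $E_j$ would make $(u_j,v_j)$ near, and meeting $T_{v_i}$ or $F_i$ would make $(u_i,v_i)$ near.

**(B)** *For all $i,j\in I$, including $i=j$, the path $E_i$ avoids $F_j$. In particular, $y\ne y'$.*

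Suppose they share a node at distance $e$ from $y$ and $f$ from $y'$. Then
$$\operatorname{dist}(u_i,v_i)\le(\alpha-e)+f+\beta,\qquad \operatorname{dist}(u_j,v_j)\le\alpha+e+(\beta-f).$$
The right sides sum to at most $2k$, although both pairs are far.

*Step 4: a parity invariant.* Draw the paths $E_i$ and $F_i$ as fixed curves, starting at the extra terminals of $y$ and $y'$. Define
$$\omega_i=E_i\cdot(s_{v_i}+s_{y'})\in\mathbb Z/2 .$$
Choose $J\subseteq I$ with $|J|\ge|I|/4$ on which both $\omega_i$ and the truth value of $y<v_i$ are constant. For $j\in J$, let
$$Y_j=T_y\cup T_{y'}\cup T_{u_j}\cup T_{v_j}\cup E_j\cup F_j .$$
Call a pair of indices $i<j$ in $J$ *obstructed* if $Y_j$ splits $i$, or $Y_i$ splits $j$, or $u_j<v_i$. By Steps 1 and 2, there are $O(k^5|J|)$ obstructed pairs. We show that every pair is obstructed. Then $|J|=O(k^5)$, and (3) finishes the proof.

Suppose $i<j$ is unobstructed. There is a $u_i$–$v_i$ path $Q_i$ avoiding $Y_j$, and a $u_j$–$v_j$ path $Q_j$ avoiding $Y_i$. Draw these paths and $P_{ij}$ as curves between the corresponding terminals.

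We have $v_i<u_j<v_j$, and $y$ does not lie between $v_i$ and $v_j$. So $\{v_i,v_j\}$ and $\{y,u_j\}$ interleave. Apply (1) with $\gamma$ the concatenation of $Q_i$ and $P_{ij}$, and with $\delta=E_j$. By (A) and the choice of $Q_i$, the curve $\gamma$ is disjoint from $E_j$, $s_y$ and $s_{u_j}$. Therefore
$$E_j\cdot(s_{v_i}+s_{v_j})=1.\tag{4}$$

Next, compare two closed curves. The first consists of $E_i,P_{ij},Q_j,E_j$, and the second of $s_{v_i},F_i,s_{y'}$. By (A) and the choice of $Q_j$, both $P_{ij}$ and $Q_j$ are disjoint from the second curve. By (B), both $E_i$ and $E_j$ are disjoint from $F_i$. The total number of crossings is even, so
$$(E_i+E_j)\cdot(s_{v_i}+s_{y'})=0.\tag{5}$$
Adding (4) and (5) gives $\omega_i+\omega_j=1$, contrary to the choice of $J$. ∎

*Proof of Theorem 3.2.* Color each member of $\mathcal F^+$ by the length of a longest chain ending at it. The color classes are antichains, so they are acyclic by Lemma A.4. By Lemma A.5, there are $O(k^{14})$ of them. Reversing $<$ preserves (1) and handles the rest of $\mathcal F_{a,b}$. Lemma A.1 now gives $\operatorname{fd}(R_{\le k})=O(k^{16})$, and Proposition 3.1 gives the other two bounds. ∎

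### A.4 Odd Faces and Genus

*Proof of Theorem 3.3.* First let $H$ be a planar bipartite graph, possibly disconnected. Let $R'(H)$ consist of the pairs whose distance is at most $k$ and congruent to $k$ modulo 2. We claim that
$$\operatorname{fd}(R'(H))=O(k^{16}).\tag{6}$$

The bound on $\operatorname{fd}(R_{\le k})$ applies to $H$, because we can join its components in a chain by paths of length $k+1$ and then restrict to the original nodes. Fix a bipartition of $H$. The pairs whose sides give the wrong parity form two product sets, and neither contains an arc. Every other far pair has distance greater than $k$. Arcs among these pairs are also arcs for $R_{\le k}$, so Theorem 3.2 partitions them. This proves (6).

Any walk in $G$ can be lengthened by two steps, by crossing an edge and returning. If $g=q=0$, then $G$ is planar and bipartite and $R_k=R'(G)$, so we are done. Assume from now on that $g+q\ge1$.

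*Cutting the surface.* For each odd face, choose a node on its boundary and draw a short *stub* from that node into the face. Take the $g$ edges of Fact 3. Let $\Sigma$ consist of these edges, the stubs, and the root paths to the chosen nodes and to the ends of the $g$ edges. It is obtained from the graph in Fact 3 by deleting and adding pendant edges, so its complement is an open disc. Let $S$ be the set of nodes of $G$ on $\Sigma$.

Form $G'$ from $G$ as follows. Delete the edges that lie in $\Sigma$. Replace each node of $S$ by one copy for each angle between consecutive edges of $\Sigma$ at that node. Each copy keeps the edges in its angle and is pushed slightly into the angle. Then $G'$ is drawn in the open disc, so it is planar. It contains $H=G-S$ as a subgraph.

The graph $G'$ is also bipartite. Mark a point in each face of $G$, using the tip of the stub in each odd face. A cycle $C$ of $G'$ bounds a disc $D$ disjoint from $\Sigma$. An edge of $G$ belongs to $C$ exactly when just one of the faces on its two sides has its mark in $D$. So the length of $C$ is congruent modulo 2 to the total length of the faces marked in $D$. All of these faces are even.

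*Coloring.* Fix $a,b$, and consider $\mathcal F_{a,b}$ for the relation $R_k$. Let $X$ be the set of copies of nodes in $S\cap W$. Each of the $2g+q$ root paths, with its final edge or stub, contributes at most two edges of $\Sigma$ at any of its nodes. Hence $|X|\le2(2g+q)(2k+1)$.

Color $(u,v)\in\mathcal F_{a,b}$ by $u$ itself if $u\in S$, and otherwise by the profile of $u$ on $X$ in $G'$. By Fact 1, there are $O((g+q)k^5)$ colors. A color of the first kind contains no arcs.

Let $(u,v)\to(u',v')$ be an arc within a color of the second kind, witnessed by a walk of length $k$ from $u$ to $v'$. Suppose this walk first reaches $S$ after $j$ steps. Its initial part is a walk in $G'$ from $u$ to some $x\in X$. Then $\operatorname{dist}_{G'}(u',x)=\operatorname{dist}_{G'}(u,x)$ is at most $j$, and it has the parity of $j$ because $G'$ is bipartite. We can therefore replace the initial part by a walk of length $j$ from $u'$. This makes $(u',v')$ near, a contradiction.

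So all witnessing walks lie in $H$. In particular, pairs with $v\in S$ receive no arcs within their color and can be placed in any part. The other pairs of the color are far for $R'(H)$, since $R'(H)\subseteq R_k$, and their arcs are arcs for $R'(H)$. By (6), each color splits into $O(k^{16})$ acyclic sets. Lemma A.1 gives $\operatorname{fd}(R_k)=O(k^2\cdot(g+q)k^5\cdot k^{16})$, as required. ∎

### A.5 Lower Bounds

**Lemma A.6.** *Suppose $(u_i,v_j)\in R$ exactly when $i\ne j$, for $1\le i,j\le N$. A head of dimension $d$ has $\ell_1$ error at most $1/(4n)$ in at most $d+1$ of the rows $u_i$. Hence $\operatorname{adim}(R)\ge N-1$.*

*Proof.* Let $\theta_i\ge1/n$ be the nonzero value in row $u_i$ of the target, and put $Z_{ij}=-\ln(\mathbf B_{u_iv_j}/\theta_i)$. This equals $-\langle\mathbf x_{u_i},\mathbf z_{v_j}\rangle$ plus a term depending only on $i$, so $Z$ has rank at most $d+1$.

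In a row with error at most $1/(4n)$, we have $Z_{ii}\ge\ln4$ and $\sum_{j\ne i}|\mathbf B_{u_iv_j}/\theta_i-1|\le1/4$. Since $|\ln(1+x)|\le\frac43|x|$ for $|x|\le\frac14$, it follows that $\sum_{j\ne i}|Z_{ij}|\le1/3$. The principal submatrix on these rows is strictly diagonally dominant, hence nonsingular. ∎

*Proof of Theorem 3.4.* (a) First take $k$ odd, assuming only $k\ge4t-1$. We build graphs $G_0,\dots,G_t$, each with a *top* node and a set of *tips*. The graph $G_0$ is a single node, which is both its top and its only tip.

To build $G_\ell$, take a ring of odd length $k-4\ell+4\ge3$, said to have *level* $\ell$. Choose three consecutive nodes $x_0,x,x_1$ on it. Join $x_0$ and $x_1$ by edges to the tops of two copies of $G_{\ell-1}$. The new top is $x$, and the tips are those of the two copies.

The graph $G_t$ is a cactus of maximum degree 3, with $N-1$ rings and $N$ tips $v_1,\dots,v_N$. Draw each ring as a face. The face lengths have even sum, so the outer face is odd too, giving $N$ odd faces.

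Two distinct tips whose lowest common ring has level $\ell$ are joined, through the side of that ring that avoids its top, by a path of length
$$2(2\ell-1)+(k-4\ell+2)=k.$$

Now consider a closed walk of odd length starting at a tip. The edges that it uses an odd number of times form a nonempty subgraph with even degrees. So the walk uses every edge of some ring, say of level $\ell$.

Give the tips height 0, the top of each level-$j$ ring height $2j$, and the other nodes of that ring height $2j-1$. Heights of adjacent nodes differ by at most 1. The walk thus takes at least $2\ell-1$ steps before first reaching the ring, and as many after last leaving it. Its length is at least
$$2(2\ell-1)+(k-4\ell+4)=k+2.$$
Hence $(v_i,v_j)\in R_k$ exactly when $i\ne j$, and Lemma A.6 applies with $u_i=v_i$.

For even $k\ge4t$, use the construction for $k-1$ and attach a pendant node $u_i$ to each tip $v_i$. This creates no cycles or shortcuts, and every walk from $u_i$ begins with a step to $v_i$. So Lemma A.6 applies again. In both cases, $n\le(k+1)N$.

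(b) Take the bipartite double cover of the cactus in (a). Its nodes are $V\times\{0,1\}$, and $(u,0)$ is adjacent to $(v,1)$ whenever $u$ is adjacent to $v$. It is connected because the cactus has an odd cycle. Lemma A.6 applies to the nodes $(u_i,0)$ and $(v_j,k\bmod2)$. The cover has $2n$ nodes and $2n+2N-4$ edges, so Euler's formula bounds its Euler genus by $2N-3$.

(c) Let $u_1,\dots,u_{k+2}$ be one side of the bipartition of the cycle, and let $v_i$ be the node opposite $u_i$. Then $\operatorname{dist}(u_i,v_i)=k+2$. For $j\ne i$, the distance from $u_i$ to $v_j$ is at most $k$ and has the parity of $k$. Lemma A.6 gives $\operatorname{adim}(R_k)\ge k+1$. ∎
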